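\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PO}{P_{\mathcal O}}
\newcommand{\wP}{\widehat P}
\newcommand{\tS}{\widetilde S}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\begin{document}

\title{Pairwise Hotelling Tests under Arbitrary Covariance:\\
The Critical Screening Margin and a Margin-Free Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The pairwise Hotelling test of Hu, Tong and Genton screens pairs of covariates by Kendall's tau and adds up bivariate Hotelling statistics. Its limit theory assumes a bounded spectrum, mixing, a sparse correlation graph, at least 18 moments, polynomial growth of the dimension $p$ in the sample size $n$, and a fixed margin between the correlations and the screening threshold. We replace the conditions on spectrum, mixing, sparsity and moments by one moment condition of any order above two, and we let $p$ grow exponentially. We find the limiting distribution for every positive definite covariance matrix, characterize asymptotic normality, and obtain the power against every sequence of alternatives. The margin cannot be dropped, and its critical order is $\sqrt{(\log p)/n}$: a large multiple is sufficient, whereas at a small multiple the type I error rate can tend to one. We then construct a smooth screening rule that needs no margin at all and, under the earlier assumptions, loses no asymptotic power. The positive results extend to two samples with unequal covariance matrices.
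\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent copies of a $p$-dimensional random vector with mean $\mu$ and covariance matrix $\Sigma$. We study the problem
\begin{equation}\label{hyp}
H_0:\mu=\mu_0\qquad\text{versus}\qquad H_1:\mu\ne\mu_0
\end{equation}
and its two-sample analogue. Once $p\ge n$, the sample covariance matrix has no inverse and Hotelling's statistic must be modified. The quadratic tests closest to this paper form three groups, according to how much of $\Sigma$ they estimate.

\begin{enumerate}
\item[(1)] \emph{Unscaled tests} use the Euclidean norm \citep{BS,CQ}. For these, \citet{WX} gave a sign-flip calibration that is valid with no condition on the eigenvalues. Such tests depend on the units in which the covariates are measured.

\item[(2)] \emph{Diagonal tests} estimate the marginal scales. \citet{PA} and \citet{FS} use leave-out variances, and state normal limits with no explicit restriction on $p$, under moment and trace conditions. Non-normal limits under general correlation were obtained by \citet{JL} for Gaussian data of polynomial dimension, and by \citet{FW} for a spatial-sign statistic and elliptical data. None of these statistics selects correlations.

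\item[(3)] \emph{Block tests} invert small submatrices. The composite $T^2$ test of \citet{FZWZ} splits the covariates into small blocks and has a normal limit in almost exponential dimension. The pairwise Hotelling test (PHT) of \citet{HTG} uses all pairs, possibly overlapping, whose sample Kendall correlation exceeds a threshold $\tau_0$ in absolute value. The remaining covariates enter one at a time.
\end{enumerate}

The main results of \citet{HTG}, Theorems 2.2 and 3.2 of the arXiv version, give a normal limit for the PHT statistic in a linear model. They require (C1) eigenvalues bounded away from zero and infinity, (C2) exponential $\rho$-mixing of the covariates, (C3) a bounded number of strongly correlated partners for each covariate, (C4) $4m_0+2\ge18$ moments and inverse moments of sample covariance matrices, and (C5) small means. The dimension satisfies $p=o(n^{m_0-1})$, and $p=o(n^3)$ when the variance is estimated. Finally the \emph{margin}, that is, the distance from $\tau_0$ to the nearest absolute population Kendall correlation, has to stay away from zero. This last assumption is hard to defend, since the number of correlations grows like $p^2$.

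We improve these theorems in three ways. First, for the same statistic, we replace the linear model and (C1)--(C4) by a single moment condition, and we allow $\log p$ to be a small multiple of $n$. Second, we determine the order of the margin that the statistic needs. A margin of $3\sqrt{(\log p)/n}$ is enough. At a smaller multiple of $\sqrt{(\log p)/n}$, selection bias can make the test reject a true hypothesis with probability tending to one. Third, we remove the margin assumption by smoothing the screening step and moving it inside the leave-out construction. The resulting test is valid at every threshold, although the selected graph need not be estimable. To our knowledge, no earlier result for a screened Hotelling statistic dispenses with a margin or identifies its critical order.

Section 2 treats one sample and Section 3 treats two samples. Section 4 lists what is left open. All proofs are in the Appendices.

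\section{One-Sample Test}

We take $\mu_0=0$ and write $\delta=\mu$. The dimension $p\ge2$, the distribution and all tuning parameters may depend on $n$, and $\Sigma$ is only assumed to be positive definite. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|_q=(E|Y|^q)^{1/q}$.

\subsection{Pairwise Hotelling's test statistics}

A \emph{block} is a set $e\subset\{1,\ldots,p\}$ with one or two elements. Let $P_e$ be the matrix that extracts the coordinates in $e$. For nonnegative weights $w=(w_e)$ put
\[
\mathcal P(w,A)=\sum_e w_e\,P_e^T(P_eAP_e^T)^{-1}P_e ,
\]
using the Moore--Penrose inverse for a singular block. Kendall's correlation is
$r_{ij}=E\{\operatorname{sgn}(X_{1i}-X_{2i})\operatorname{sgn}(X_{1j}-X_{2j})\}$, and $\hat r_{ij}$ is the corresponding $U$-statistic. Let $\tau_{ij}=|r_{ij}|$ and $\hat\tau_{ij}=|\hat r_{ij}|$. For a set $J$ of at most four observations, $S^J$ and $\hat r^J_{ij}$ denote the sample covariance matrix and the sample Kendall correlation computed without $J$. We consider three rules for the population weights $w$ and their estimates $\hat w^J$.

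\begin{itemize}
\item[(F)] \emph{Fixed weights.} Here $\hat w^J=w$ is nonrandom and not identically zero.
\item[(H)] \emph{Hard screening.} For $\tau_0\in[0,1]$, let $w_{\{i,j\}}=\one\{\tau_{ij}>\tau_0\}$ and $w_{\{i\}}=\one\{\max_{j\ne i}\tau_{ij}\le\tau_0\}$. For every $J$, the estimate $\hat w^J$ uses the full-sample values $\hat\tau_{ij}$ in place of $\tau_{ij}$.
\item[(S)] \emph{Smooth screening.} For $\tau_0\in[0,1]$ and $1\le\beta\le\sqrt n$, let
\begin{equation}\label{soft}
\omega_{ij}=2e^{-\beta\tau_0}\cosh(\beta r_{ij}),\qquad
w_{\{i,j\}}=\frac{\omega_{ij}}{1+\omega_{ij}},\qquad
w_{\{i\}}=\frac1{1+\sum_{j\ne i}\omega_{ij}} .
\end{equation}
The estimate $\hat w^J$ uses the leave-out values $\hat r^J_{ij}$ in place of $r_{ij}$.
\end{itemize}
With $\PO=\mathcal P(w,\Sigma)$ and $\wP^J=\mathcal P(\hat w^J,S^J)$, define
\begin{equation}\label{T1}
T_1=\frac1{n(n-1)}\sum_{s\ne t}X_s^T\wP^{\{s,t\}}X_t .
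\end{equation}
Under (H) this is the PHT statistic of \citet{HTG}, with an exact tie at $\tau_0$ counted as a weak correlation. Rule (F) includes the diagonal statistic and the statistic that uses all pairs. Rule (S) is our proposal. A superscript $o$, as in $T_1^o$, indicates the oracle version in which each $\wP^J$ is replaced by $\PO$.

To obtain critical values we adapt the sign flips of paired differences used by \citet{WX}. Put $H_a=(X_{2a}-X_{2a-1})/n$ for $1\le a\le\lfloor n/2\rfloor$. For $a\ne b$ put $\kappa_{ab}=H_a^T\wP^JH_b$, where $J$ consists of the four observations in $H_a$ and $H_b$. With independent random signs $\varepsilon_a$, let
\begin{equation}\label{flip}
T^*=\sum_{a\ne b}\varepsilon_a\varepsilon_b\kappa_{ab},\qquad
\hat\sigma^2=2\sum_{a\ne b}\kappa_{ab}^2 .
\end{equation}
Fix $\alpha\in(0,1)$. The test rejects when $T_1>\hat c_\alpha$, where $\hat c_\alpha$ is the $(1-\alpha)$-quantile of $T^*$ given the data.

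\subsection{Asymptotic results}

Let $\Omega=\Sigma/n$, and let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the eigenvalues of $\PO\Omega$. Define
\[
\theta=\delta^T\PO\delta,\qquad \sigma^2=2\tr\{(\PO\Omega)^2\},\qquad
v^2=4\delta^T\PO\Omega\PO\delta,\qquad \gamma=\min_{i<j}|\tau_{ij}-\tau_0| .
\]
Thus $\gamma$ is the margin. The Gaussian reference variable is
\[
Q_\delta=G^T\PO G-\tr(\PO\Omega),\qquad G\sim N(\delta,\Omega),
\]
which has mean $\theta$ and variance $\sigma^2+v^2$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $Q_0$. Also put $\Sigma_e=P_e\Sigma P_e^T$ and $\tS_e^J=\Sigma_e^{-1/2}P_eS^JP_e^T\Sigma_e^{-1/2}$. Our conditions involve fixed numbers $q\in(2,4]$ and $K\ge1$.

\begin{itemize}
\item[(A1)] $\|u^T(X_1-\mu)\|_q\le K\|u^T(X_1-\mu)\|_2$ for all $u\in\mathbb R^p$.
\item[(A2)] At least one of the following holds: (a) $\log p\le c_*n$, with $c_*$ as in Theorem \ref{oracle}; (b) every $\tS_e^J$ is almost surely invertible and $\|(\tS_e^J)^{-1}\|_4\le K$.
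\item[(A3)] Under (H), $p^2\exp(-\lfloor n/2\rfloor\gamma^2/2)\to0$. Under (S), $\beta=o(\sqrt n)$. Under (F), nothing is required.
\end{itemize}

The linear model of \citet{HTG}, whose innovations have fourth moment $3+\Delta_1$, already implies (A1) with $q=4$ and $K^4=3+\Delta_1$. Condition (A1) also covers multivariate $t$ distributions with more than two degrees of freedom. Gaussian data satisfy (A2b) for large $n$, so for them rules (F) and (S) need no restriction on $p$. If $p\to\infty$, then (A3) holds under (H) as soon as
\begin{equation}\label{margin}
\gamma\ge3\sqrt{(\log p)/n}.
\end{equation}
Under (S), no condition involves $\gamma$ or $\tau_0$.

Set $\eta=n^{-(q-2)/4}$ under (F) and (H), and $\eta=n^{-(q-2)/4}+\beta/\sqrt n$ under (S).

\begin{thm}\label{oracle}
Assume (A1). There are constants $c_*,C>0$, depending only on $q$ and $K$, such that for $n\ge C$ and each of the three rules there is an event $\mathcal E$ with
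\[
\|(T_1-T_1^o)\one_{\mathcal E}\|_2\le C\eta\,(\sigma+\theta),\qquad
\Pr(\mathcal E^c)\le Cp^2e^{-3c_*n}+2p^2e^{-\lfloor n/2\rfloor\gamma^2/2}.
\]
In the probability bound, the first term may be omitted under (A2b), and the second is present only under (H).
\end{thm}

Appendix \ref{pf1} contains the proof. The error bound depends on $p$, on $\Sigma$ and on the selected graph only through the natural scale $\sigma+\theta$.

\begin{thm}\label{main}
Assume (A1)--(A3), and use any of the three rules. Then, as $n\to\infty$, the following hold.
\begin{itemize}
\item[(i)] If $\eta\theta=o(\sigma+v)$, and in particular under $H_0$, then
\[
\sup_x|\Pr(T_1\le x)-\Pr(Q_\delta\le x)|\to0 .
\]
\item[(ii)] If $\eta\theta=o(\sigma+v)$, then $(T_1-\theta)/\sigma\toD N(0,1)$ if and only if $\lambda_1/\sigma\to0$ and $v/\sigma\to0$.
\item[(iii)] For every sequence of means, $\hat\sigma/\sigma\toP1$ and
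\[
\Pr(T_1>\hat c_\alpha)-\Pr(Q_\delta>c_\alpha)\to0 .
\]
In particular, the type I error rate tends to $\alpha$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{pf2}. To recover Theorem 2.2 of \citet{HTG}, note that their assumptions give $q=4$, (A2a), (A3), and $\lambda_k\asymp1/n$ for all $k$. Hence $\sigma\asymp\sqrt p/n$ and $v^2\asymp\theta/n$. Their condition $\theta=o(\sqrt{p/n})$ then reads $\eta\theta=o(\sigma)$, and it gives $v/\sigma\to0$ in the large-$p$ regime $n=O(p)$. When $p=o(n)$ it does not force $v/\sigma\to0$, and part (ii) shows that this requirement has to be added. Their coordinatewise bound on the mean is not needed, and part (iii) provides a variance estimator without the restriction $p=o(n^3)$.

\subsection{The role of the screening margin}

The next result shows that (\ref{margin}) has the right order, at every interior threshold and throughout the subexponential range of dimensions.

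\begin{thm}\label{sharp}
Fix $\tau_0\in(0,1)$. There are $c_0>0$ and $K$ with the following property. For every sequence $p\to\infty$ with $\log p=o(n)$, there are distributions with $\mu=0$ that satisfy (A1) with $q=4$, have margin $\gamma=c_0\sqrt{(\log p)/n}$ for large $n$, and are such that under (H)
\[
T_1/\sigma\toP\infty,\qquad T_1/\hat\sigma\toP\infty,\qquad \Pr(T_1>\hat c_\alpha)\to1 .
\]
The covariates can be taken to be uniformly bounded and to form independent groups of size at most two, with the eigenvalues of $\Sigma$ bounded away from zero and infinity.
\end{thm}

We prove this in Appendix \ref{pf3}. For skewed data, the sample Kendall correlation and the sample mean are correlated. A misclassified pair therefore tends to have an unusually large sample mean, and these errors accumulate with a common sign.

By Theorem \ref{main}, the smoothly screened test has asymptotic level $\alpha$ for these same distributions. It remains to compare the two rules when a margin is present.

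\begin{thm}\label{compare}
Assume (A1), (A2) and $\beta=o(\sqrt n)$, and use the same $\tau_0$ in (H) and (S).
\begin{itemize}
\item[(i)] If $\beta\gamma/\log p\to\infty$, then along every sequence of means the power under (S) is at least the power under (H) minus $o(1)$.
\item[(ii)] Let $h/\sqrt{(\log p)/n}\to\infty$, and let $\upsilon$ be uniform on $[1,2]$ and independent of the data. Use (H) if $\min_{i<j}|\hat\tau_{ij}-\tau_0|>h\upsilon$, and use (S) otherwise. Whatever the margin, the type I error rate of this test tends to $\alpha$. If $\gamma\ge2h$, it agrees with the test based on (H) with probability tending to one.
\end{itemize}
\end{thm}

See Appendix \ref{pf4} for the proof. With a fixed margin and polynomial dimension, as in \citet{HTG}, part (i) applies with $\beta=n^{1/4}$. Part (ii) covers all margins of larger order than the critical one, for a suitable $h$.

\section{Two-Sample Test}

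Let $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ be independent random samples with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. We test $H_0:\delta=0$, where now $\delta=\mu_1-\mu_2$. The two populations may have different covariance matrices and different Kendall correlations $r_{ij,1}$ and $r_{ij,2}$.

\subsection{Pairwise Hotelling's test statistics}

Put $N=n_1+n_2$, $n=\min(n_1,n_2)$, $\pi_g=n_g/N$, and
\[
\Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2,\qquad \Omega=\Sigma_1/n_1+\Sigma_2/n_2,\qquad
\tau_{ij}=\pi_1|r_{ij,1}|+\pi_2|r_{ij,2}| ,
\]
with $\Sigma$ positive definite. In (\ref{soft}) use
$\omega_{ij}=4e^{-\beta\tau_0}\cosh(\beta\pi_1r_{ij,1})\cosh(\beta\pi_2r_{ij,2})$.
The weights are estimated from the within-group Kendall correlations. The matrix $S^J$ is the average of the two sample covariance matrices computed without $J$, weighted by the remaining sample sizes. The list $(H_a)$ consists of the differences $(X_{2a}-X_{2a-1})/n_1$ followed by the differences $(Y_{2a}-Y_{2a-1})/n_2$. All other quantities are defined as in Section 2.

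In the next display, $J$ is always the set of observations that appear explicitly in the summand:
\begin{align*}
T_2&=\frac{\sum_{s\ne t}X_s^T\wP^JX_t}{n_1(n_1-1)}
+\frac{\sum_{s\ne t}Y_s^T\wP^JY_t}{n_2(n_2-1)}
-\frac{2\sum_{s,t}X_s^T\wP^JY_t}{n_1n_2},\\
T_3&=\frac{\sum_{s\ne t}\sum_{k\ne l}(X_s-Y_k)^T\wP^J(X_t-Y_l)}{n_1(n_1-1)n_2(n_2-1)} .
\end{align*}
Under (H), $T_2$ is the two-sample statistic of \citet{HTG}. The statistic $T_3$ uses the leave-four-out form of \citet{FS}, which makes it invariant under a common shift of the two samples.

\subsection{Asymptotic results}

We assume $N\le Kn$, and we understand (A1) to hold for each population.

\begin{thm}\label{two}
Theorems \ref{oracle}, \ref{main} and \ref{compare} hold with $T_3$ in place of $T_1$.
\end{thm}

\begin{thm}\label{twoorig}
Let $\bar\theta=\mu_1^T\PO\mu_1+\mu_2^T\PO\mu_2$. Theorem \ref{oracle} holds for $T_2$ with $\bar\theta$ in place of $\theta$. If $\eta\bar\theta=o(\sigma)$, then Theorem \ref{main} holds for $T_2$.
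\end{thm}

Both are proved in Appendix \ref{pf5}. Under the two-sample assumptions of \citet{HTG}, their condition (C5$'$) gives $\eta\bar\theta=o(\sigma)$, so Theorem \ref{twoorig} recovers their Theorem 3.2 in the way explained after Theorem \ref{main}. That condition restricts the common mean even under $H_0$. Theorem \ref{two} has no such restriction.

\section{Conclusion}

The validity of the pairwise Hotelling method does not depend on sparsity, weak dependence or high moments, provided that the critical value is adapted to the spectrum. With hard screening it does depend on the margin, whose critical order is $\sqrt{(\log p)/n}$. Smooth leave-out screening removes that dependence. We have not found the best constant in (\ref{margin}). Our results are theoretical, and the finite-sample choice of $\beta$ and a data-driven choice of $\tau_0$ are not addressed here.

\appendix

\section{Some preliminary results}

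This appendix covers both designs. We number the observations $X_1,\ldots,X_N$, where $N=n$ for one sample and $X_{n_1+t}=Y_t$ for two samples. Condition (A1) is in force and $n$ is large. The constants $c,C>0$ depend only on $q$ and $K$, and may change from line to line. Put
\[
Z_k=\Sigma^{-1/2}(X_k-EX_k),\qquad V_e=\Sigma^{1/2}P_e^T\Sigma_e^{-1/2},\qquad
\Lambda=\Sigma^{1/2}\PO\Sigma^{1/2}=\sum_ew_eV_eV_e^T .
\]
Then $V_e^TV_e=I$. Since $\Cov(X_k)\preceq C\Sigma$ and $c\Sigma\preceq n\Omega\preceq C\Sigma$, we have
\begin{equation}\label{basic}
\|u^TZ_k\|_q\le C|u|,\qquad c|\Lambda|\le n\sigma\le C|\Lambda| .
\end{equation}
We use two standard concentration bounds. A $U$-statistic of order two, based on $m$ observations and with kernel bounded in absolute value by $L$, deviates from its mean by $t$ or more with probability at most $2\exp\{-\lfloor m/2\rfloor t^2/(2L^2)\}$ \citep{H63}. If changing one of $N$ independent arguments changes $f$ by at most $a$, then $Ee^{t(f-Ef)}\le e^{t^2Na^2/8}$ \citep{McD}.

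Let $f$ be a square integrable function of the observations, with scalar, vector or matrix values. Its Hoeffding decomposition is $f=\sum_{U\subset\{1,\ldots,N\}}f_U$. The term $f_U$ depends only on the observations in $U$, and it vanishes when any one of them is integrated out. Define the norm
\[
\|f\|_*^2=\sum_U(1+|U|^2)\,E|f_U|^2 .
\]
Let $f^{(k)}$ be $f$ with $X_k$ replaced by an independent copy $X_k'$, and let $\nabla_kf=f-f^{(k)}$. By orthogonality, $E|\nabla_kf|^2=2\sum_{U\ni k}E|f_U|^2$, and $E|\nabla_k\nabla_lf|^2=4\sum_{U\ni k,l}E|f_U|^2$ for $k\ne l$. Hence
\begin{equation}\label{star}
E|f|^2\le\|f\|_*^2\le E|f|^2+\sum_kE|\nabla_kf|^2+\sum_{k\ne l}E|\nabla_k\nabla_lf|^2 .
\end{equation}

The first lemma is a product-space analogue of the $L^2$ bound for Skorokhod integrals \citep{Nu}. Its linear part is close to the stability arguments used for cross-validation \citep{BBJM}.

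\begin{lemma}\label{leave}
Suppose that the random matrix $A_{st}$ does not depend on $X_s$ or $X_t$, and that the random vector $b_s$ does not depend on $X_s$. Then
\[
E\Big(\sum_{s\ne t}Z_s^TA_{st}Z_t\Big)^2\le C\sum_{s\ne t}\|A_{st}\|_*^2,\qquad
E\Big(\sum_sb_s^TZ_s\Big)^2\le C\sum_s\|b_s\|_*^2 .
\]
\end{lemma}

\begin{proof}
Expand the first sum into the terms $Z_s^T(A_{st})_UZ_t$ with $s,t\notin U$. Such a term depends only on the observations in $U'=U\cup\{s,t\}$, and it vanishes when any one of them is integrated out. Terms with different sets $U'$ are therefore orthogonal. A given $U'$ occurs $(|U|+2)(|U|+1)\le3(1+|U|^2)$ times. By independence and (\ref{basic}), each term has second moment at most $CE|(A_{st})_U|^2$. Applying the Cauchy--Schwarz inequality for each $U'$ proves the first bound. For the second, group the terms $(b_s)_U^TZ_s$ by the set $U\cup\{s\}$, which occurs $|U|+1\le1+|U|^2$ times.
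\end{proof}

The next lemma passes from single blocks to the whole matrix. It is the reason that no condition on the spectrum, the dependence or the selected graph is needed.

\begin{lemma}\label{assemble}
Let $D_e$ be symmetric random matrices with $\|D_e\|_*\le a$, and let $B=\sum_ew_eV_eD_eV_e^T$. For nonrandom vectors $d$ and $d'$,
\[
\|B\|_*\le a|\Lambda|,\qquad \|Bd\|_*^2\le a^2|\Lambda|\,d^T\Lambda d,\qquad
\|d^TBd'\|_*^2\le a^2(d^T\Lambda d)(d'^T\Lambda d') .
\]
\end{lemma}

\begin{proof}
The norm $\|f\|_*$ is the $L^2$ norm of $\sum_U(1+|U|^2)^{1/2}f_U$, and this transformation is linear and acts entrywise. So it is enough to prove the lemma with $\|\cdot\|_2$ in place of $\|\cdot\|_*$ throughout. With $M_{ee'}=V_e^TV_{e'}$,
\[
E|B|^2=\sum_{e,e'}w_ew_{e'}E\tr(D_eM_{ee'}D_{e'}M_{ee'}^T)
\le\sum_{e,e'}w_ew_{e'}|M_{ee'}|^2E(|D_e||D_{e'}|)\le a^2|\Lambda|^2,
\]
because $|\Lambda|^2=\sum_{e,e'}w_ew_{e'}|M_{ee'}|^2$. For any vector $u$, the Cauchy--Schwarz inequality gives
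\[
(u^TBd)^2\le(u^T\Lambda u)\sum_ew_e|D_e|^2|V_e^Td|^2 .
\]
The last sum has expectation at most $a^2d^T\Lambda d$. Taking the supremum over unit vectors $u$ gives the second bound, and taking $u=d'$ gives the third.
\end{proof}

On the symmetric matrices of order one or two, let $\chi$ be the convolution of the indicator of $\{A\succeq3I/8\}$ with a smooth probability density supported in $\{|A|\le1/8\}$. Then $\chi=1$ on $\{A\succeq I/2\}$ and $\chi=0$ outside $\{A\succeq I/4\}$. Thus $F(A)=\chi(A)A^{-1}$, extended by zero, is bounded together with its first two derivatives. Consequently
\begin{equation}\label{mixed}
|F(A+A_1+A_2)-F(A+A_1)-F(A+A_2)+F(A)|\le C\min(1,|A_1|)\min(1,|A_2|).
\end{equation}

In Lemmas \ref{inverse}--\ref{block} we fix $e$ and $J$, and write $\tS=\tS_e^J$ and $\widehat F=F(\tS)$. Indices run over the observations outside $J$. Let $\xi_k=V_e^TZ_k$, let $\xi_k'$ be the same function of $X_k'$, and put $y_k=1+|\xi_k|+|\xi_k'|$. The $y_k$ are independent and $Ey_k^q\le C$. Let $\rho_k$ be the average of $y_j$ over $j\ne k$, and let $\rho_{kl}$ be the average over $j\ne k,l$.

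\begin{lemma}\label{inverse}
We have
\begin{itemize}
\item[(i)] $\Pr(\tS\not\succeq I/2)\le Ce^{-cn}$;
\item[(ii)] $E|\widehat F-I|^2\le Cn^{1-q/2}$;
\item[(iii)] for $k\ne l$, both $|\nabla_k\widehat F|^2$ and $|(\nabla_k\widehat F)^{(l)}|^2$ are at most $Cn^{-q/2}(y_k\rho_k)^q$, and
$|\nabla_k\nabla_l\widehat F|^2\le Cn^{-q}(y_ky_l\rho_{kl})^q$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $E\tS=I+O(1/n)$. The matrix $\tS$ is a convex combination of at most two $U$-statistics with the positive semidefinite kernel $(\xi_k-\xi_l)(\xi_k-\xi_l)^T/2$. Replace the kernel by zero whenever its norm exceeds $L$. This decreases $\tS$ in the semidefinite order. It changes the mean by at most $CL^{1-q/2}$, which is below $1/8$ for a large constant $L$. Hoeffding's inequality, applied to each entry of the truncated statistics, proves (i).

With $m=N-|J|$, we can also write
\begin{equation}\label{Sexp}
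\tS=\frac1m\sum_k\xi_k\xi_k^T-\sum_{k\ne l}c_{kl}\xi_k\xi_l^T,\qquad 0\le c_{kl}=c_{lk}\le Cn^{-2}.
\end{equation}
The second sum has second moment $O(n^{-2})$. Independent centered real variables satisfy $E|\sum_kx_k|^r\le2\sum_kE|x_k|^r$ for $1\le r\le2$ \citep{vBE}. So the first term, once centered, has moment of order $q/2$ at most $Cn^{1-q/2}$. Now (ii) follows from $|\widehat F-I|\le C\min(1,|\tS-I|)$ and
\begin{equation}\label{trunc}
\min(1,x)^2\le x^{q/2},\qquad x\ge0 .
\end{equation}

By (\ref{Sexp}), $|\nabla_k\tS|$ and $|(\nabla_k\tS)^{(l)}|$ are at most $Cy_k^2\rho_k/n$. Together with (\ref{trunc}) and $\rho_k\ge1$, this gives the first two bounds in (iii). For the last bound, split (\ref{Sexp}) as $\tS=A_0+A_k+A_l+A_{kl}$, according to which of $\xi_k$ and $\xi_l$ a term contains. In each of the four matrices that enter $\nabla_k\nabla_l\widehat F$, we have $|A_{kl}|\le Cy_ky_l/n^2$. Remove $A_{kl}$ by the Lipschitz property of $F$, and then apply (\ref{mixed}). This yields
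\[
|\nabla_k\nabla_l\widehat F|\le C\min(1,y_k^2\rho_{kl}/n)\min(1,y_l^2\rho_{kl}/n)+Cy_ky_l/n^2 .
\]
Square this inequality, and use (\ref{trunc}) and $2<q\le4$.
\end{proof}

We next show that the smooth weights have small \emph{relative} error, uniformly in $p$. The derivative bounds for the log-sum-exp function are standard; see, for example, \citet{CCK}.

\begin{lemma}\label{weights}
Under (S), let $W=\hat w_e^J/w_e$. Then
\begin{itemize}
\item[(i)] $|\nabla_kW|\le C(\beta/n)W$, and $|\nabla_k\nabla_lW|\le C(\beta/n)^2W$ for $k\ne l$;
\item[(ii)] $EW^8\le C$ and $E(W-1)^2\le C\beta^2/n$;
\item[(iii)] the conditional mean of $W^2$, given any three observations, is at most $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $w_e$ as a function of the vector $x$ of all Kendall correlations of all groups. By (\ref{soft}), $\log w_e$ is the difference of two functions of the form
\[
L(x)=\log\sum_\nu a_\nu e^{\beta\ell_\nu(x)},
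\]
where $a_\nu>0$ and the $\ell_\nu$ are linear forms with $|\ell_\nu(x)|\le|x|_\infty$. Let $\varpi_\nu(x)$ be the probabilities proportional to $a_\nu e^{\beta\ell_\nu(x)}$. The derivative of $L$ in direction $u$ is the $\varpi$-mean of $\beta\ell_\nu(u)$. The second derivative in directions $u,u'$ is the $\varpi$-covariance of $\beta\ell_\nu(u)$ and $\beta\ell_\nu(u')$. Hence
\[
w_e(x+u)\le e^{2\beta|u|_\infty}w_e(x),\qquad
|\partial_uw_e|\le2\beta|u|_\infty w_e,\qquad
|\partial_u\partial_{u'}w_e|\le6\beta^2|u|_\infty|u'|_\infty w_e .
\]
The leave-out estimate $\hat x$ of $x$ is unbiased, and it satisfies $|\nabla_k\hat x|_\infty\le C/n$ and $|\nabla_k\nabla_l\hat x|_\infty\le C/n^2$. Since $1\le\beta\le\sqrt n$, part (i) follows.

Next, $L(\hat x)-L(x)=\log\sum_\nu\varpi_\nu(x)e^{\beta\ell_\nu(\hat x-x)}$. Two applications of Jensen's inequality, followed by McDiarmid's bound, give
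\[
0\le E\{L(\hat x)-L(x)\}\le\log\sum_\nu\varpi_\nu(x)Ee^{\beta\ell_\nu(\hat x-x)}\le C\beta^2/n .
\]
Thus $|E\log W|\le C\beta^2/n$. Changing one observation changes $\log W$ by at most $C\beta/n$, so $EW^t\le e^{C\beta^2/n}$ for $0\le t\le8$. Also $EW\ge e^{E\log W}\ge e^{-C\beta^2/n}$. These bounds prove (ii). Changing three observations multiplies $W$ by at most $C$, which proves (iii).
\end{proof}

\begin{lemma}\label{block}
Let $W$ be as above under (S), and let $W=1$ under (F) and (H). Then $\|W\widehat F-I\|_*\le C\eta$. Under (A2b), also $\|W\tS^{-1}-I\|_*\le C\eta$.
\end{lemma}

\begin{proof}
Under (F) and (H), read $\beta=0$ in this proof. Put $D=W\widehat F-I=(W-1)\widehat F+(\widehat F-I)$. Lemmas \ref{inverse}(ii) and \ref{weights}(ii) give $E|D|^2\le C\eta^2$. The product rule $\nabla_k(W\widehat F)=W\nabla_k\widehat F+(\nabla_kW)\widehat F^{(k)}$ and Lemma \ref{weights}(i) give
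\begin{align*}
|\nabla_kD|&\le CW\{|\nabla_k\widehat F|+\beta/n\},\\
|\nabla_k\nabla_lD|&\le CW\Big\{|\nabla_k\nabla_l\widehat F|
+\frac\beta n|(\nabla_k\widehat F)^{(l)}|+\frac\beta n|(\nabla_l\widehat F)^{(k)}|+\frac{\beta^2}{n^2}\Big\}.
\end{align*}
By Jensen's inequality, $(y_k\rho_k)^q$ and $(y_ky_l\rho_{kl})^q$ are bounded by averages of products of at most three factors $y_j^q$ with distinct indices. The variable $W$ does not depend on the copies $X_j'$. By Lemma \ref{weights}(iii), each such product therefore has bounded expectation after multiplication by $W^2$. Lemma \ref{inverse}(iii) now yields
\[
E|\nabla_kD|^2\le C(n^{-q/2}+\beta^2/n^2)\le C\eta^2/n,\qquad
E|\nabla_k\nabla_lD|^2\le C\eta^4/n^2 .
\]
As $\eta\le2$, the first claim follows from (\ref{star}). Under (A2b), H\"older's inequality with exponents $8,4,8$ and Lemma \ref{inverse}(i) give $\|W(\tS^{-1}-\widehat F)\|_2\le Ce^{-cn}$. The second claim follows because $\|\cdot\|_*\le(1+N)\|\cdot\|_2$.
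\end{proof}

The last two lemmas are versions of known facts on quadratic forms \citep{Ro,WX}. We give the proofs in the form needed here.

\begin{lemma}\label{lind}
Let $R_1,\ldots,R_M$ be independent centered random vectors with finite covariance matrices, and let $(R_a')$ be an independent copy of this sequence. Let $A$ be a symmetric matrix, $u$ a vector and $r=\min(q,3)$. Suppose that $\|R_a^TAR_b'\|_r\le L/M$ and $\|u^TR_a\|_r\le L/\sqrt M$ for all $a,b$. Let $G_0\sim N(0,\Omega_0)$ with $\Omega_0=\sum_a\Cov(R_a)$. Then the characteristic functions of
\[
\sum_{a\ne b}R_a^TAR_b+\sum_au^TR_a\qquad\text{and}\qquad G_0^TAG_0-\tr(A\Omega_0)+u^TG_0
\]
differ at the point $1$ by at most $C(L^rM^{1-r/2}+LM^{-1/2})$.
\end{lemma}

\begin{proof}
Replace the $R_a$, one at a time, by independent centered Gaussian vectors $G_a$ with the same covariances. For fixed $z$ we have $\|z^TG_a\|_r\le C\|z^TR_a\|_r$, so the moment bounds persist up to a constant factor. At step $a$, the statistic is a term free of $R_a$ plus $R_a^T(u+2A\sum_{b\ne a}\tilde R_b)$, where $\tilde R_b$ is $R_b$ or $G_b$. Given the other vectors, this last expression has the same first two moments after the replacement. Its $r$th absolute moment is at most $C(L/\sqrt M)^r$, before and after, by the Marcinkiewicz--Zygmund inequality applied given $R_a$ or $G_a$. Since $|e^{ix}-1-ix+x^2/2|\le|x|^r$, the total error is at most $CL^rM^{1-r/2}$.

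With $G_0=\sum_aG_a$, the resulting statistic differs from the target by $\sum_a(G_a^TAG_a-EG_a^TAG_a)$. This sum has variance $2\sum_aE(R_a^TAR_a')^2\le2L^2/M$.
\end{proof}

\begin{lemma}\label{gauss}
Let $s^2=\sigma^2+v^2$. Then $\sup_x\Pr(|Q_\delta-x|\le ts)\le C\sqrt t$ for $t>0$. Every subsequential limit law of $Q_0/\sigma$ has a continuous distribution function, which takes each value in $(0,1)$ exactly once.
\end{lemma}

\begin{proof}
A nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $\Pr(|f|\le t\|f\|_2)\le C\sqrt t$ \citep{CW}. Since $\|Q_\delta-x\|_2\ge s$, this proves the first claim and the continuity. By diagonalization,
\begin{equation}\label{diag}
Q_\delta-\theta=\sum_k\{\lambda_k(z_k^2-1)+b_kz_k\},\qquad \sum_kb_k^2=v^2,
\end{equation}
with independent standard normal $z_k$. Pass to a further subsequence along which $\lambda_1/\sigma\to a$. If $a=0$, the limit of $Q_0/\sigma$ is normal by Lyapunov's theorem. If $a>0$, it is the convolution of the law of $a(z_1^2-1)$ with another law, so its support is a half-line or the whole line. In both cases the support is an interval, which proves the last claim.
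\end{proof}

\section{Proofs of Theorems 2.1--2.4}

\subsection{Proof of Theorem \ref{oracle}}\label{pf1}

Let $\mathcal E$ be the event that $\tS_e^J\succeq I/2$ for all $e$ and $J$ and, under (H), that $\hat w^J=w$. There are at most $Cp^2n^4$ pairs $(e,J)$. Under (H), the weights are correct if every sample Kendall correlation is at distance less than $\gamma$ from its mean. Lemma \ref{inverse}(i) and Hoeffding's inequality therefore give the bound on $\Pr(\mathcal E^c)$ for a suitable $c_*$.

Let $D_e^J$ be the matrix $W\widehat F-I$ of Lemma \ref{block}, and put $B^J=\sum_ew_eV_eD_e^JV_e^T$. Under (A2b), use $W\tS^{-1}-I$ instead, and drop the first requirement from $\mathcal E$. In either case $B^J$ does not depend on the observations in $J$, and
\begin{equation}\label{BJ}
B^J=\Sigma^{1/2}(\wP^J-\PO)\Sigma^{1/2}\quad\text{on }\mathcal E .
\end{equation}
Let $d=\Sigma^{-1/2}\delta$, so that $d^T\Lambda d=\theta$. Lemmas \ref{assemble} and \ref{block}, with (\ref{basic}), give
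\begin{equation}\label{Bbound}
\|B^J\|_*\le C\eta n\sigma,\qquad \|B^Jd\|_*\le C\eta\sqrt{n\sigma\theta},\qquad \|d^TB^Jd\|_2\le C\eta\theta .
\end{equation}

On $\mathcal E$, the difference $T_1-T_1^o$ equals the average over $s\ne t$ of $(d+Z_s)^TB^{\{s,t\}}(d+Z_t)$. This average, which is defined on the whole sample space, has the form
\begin{equation}\label{three}
\sum_{s\ne t}Z_s^TA_{st}Z_t+\sum_sb_s^TZ_s+a_0 .
\end{equation}
Here $A_{st}$ is a linear combination of matrices $B^J$ with $s,t\in J$, and $b_s$ is a linear combination of vectors $B^Jd$ with $s\in J$. The sums of the absolute coefficients are $O(n^{-2})$ and $O(n^{-1})$, respectively. The term $a_0$ is an average of the variables $d^TB^Jd$. By Lemma \ref{leave}, (\ref{Bbound}) and the triangle inequality, the three terms of (\ref{three}) have $L^2$ norms at most $C\eta\sigma$, $C\eta\sqrt{\sigma\theta}$ and $C\eta\theta$. Their sum is at most $C\eta(\sigma+\theta)$. \qed

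\subsection{Proof of Theorem \ref{main}}\label{pf2}

Conditions (A2) and (A3) give $\Pr(\mathcal E)\to1$ and $\eta\to0$. Write $s^2=\sigma^2+v^2$.

\medskip\noindent\textbf{Part I: Proof of (i).}
Let $Z$ and $Z'$ be independent vectors that satisfy the moment bound in (\ref{basic}). Conditioning on $Z'$ and then using Minkowski's inequality, we get
\begin{equation}\label{bilin}
\|Z^T\Lambda Z'\|_q\le C\|\Lambda Z'\|_q\le C\Big(\sum_j\|(\Lambda Z')_j\|_q^2\Big)^{1/2}\le C|\Lambda|\le Cn\sigma .
\end{equation}
Put $R_k=(X_k-\mu)/n$. Then $\sum_k\Cov(R_k)=\Omega$ and
\begin{equation}\label{To}
T_1^o-\theta=\sum_{k\ne l}(1+\epsilon_{kl})R_k^T\PO R_l+2\sum_k\delta^T\PO R_k ,
\end{equation}
with nonrandom $\epsilon_{kl}=O(1/n)$. By orthogonality, dropping the $\epsilon_{kl}$ costs $O(\sigma/n)$ in $L^2$. By (\ref{bilin}) and (A1), we have $\|R_k^T\PO R_l'\|_q\le C\sigma/n$ and $\|\delta^T\PO R_k\|_q\le Cv/\sqrt n$.

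Apply Lemma \ref{lind} with $A=t\PO/s$ and $u=2t\PO\delta/s$, for fixed $t$. It shows that the difference between the characteristic functions of $(T_1^o-\theta)/s$ and $(Q_\delta-\theta)/s$ tends to zero pointwise. By Theorem \ref{oracle}, $T_1-T_1^o=o_P(s)$. The sequence $(Q_\delta-\theta)/s$ is tight, and its limit laws are continuous by Lemma \ref{gauss}. P\'olya's theorem, applied along subsequences, proves (i).

\medskip\noindent\textbf{Part II: Proof of (ii).}
By (i), we may replace $T_1$ by $Q_\delta$. Sufficiency follows from (\ref{diag}) and Lyapunov's theorem. Conversely, suppose that $(Q_\delta-\theta)/\sigma\toD N(0,1)$. Since $\Pr(|Q_\delta-\theta|\le\sigma)\le C\sqrt{\sigma/s}$, the ratio $s/\sigma$ is bounded. By (\ref{diag}), $E(Q_\delta-\theta)^4\le Cs^4$, so the second and third moments converge. That is,
\[
\frac{\sigma^2+v^2}{\sigma^2}\to1,\qquad \frac{8\sum_k\lambda_k^3+6\sum_k\lambda_kb_k^2}{\sigma^3}\to0 .
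\]
As all $\lambda_k$ are nonnegative, it follows that $v/\sigma\to0$ and $\lambda_1/\sigma\to0$.

\medskip\noindent\textbf{Part III: Proof of (iii).}
The $H_a$ are independent and centered, whatever the mean. The sum $\Omega'$ of their covariance matrices satisfies $(1-1/n)\Omega\preceq\Omega'\preceq\Omega$. So the ordered eigenvalues of $\PO\Omega'$ lie between $(1-1/n)\lambda_k$ and $\lambda_k$. In $\kappa_{ab}$, the vectors $H_a$ and $H_b$ are independent of $B^J$. Hence (\ref{BJ}) and (\ref{Bbound}) give
\begin{equation}\label{kappa}
E\Big\{\one_{\mathcal E}\sum_{a\ne b}(\kappa_{ab}-\kappa_{ab}^o)^2\Big\}\le Cn^2\cdot n^{-4}(\eta n\sigma)^2=C\eta^2\sigma^2 .
\end{equation}
Thus $\hat\sigma$ and $T^*$ differ from their oracle versions by $o_P(\sigma)$.

By (\ref{bilin}), the variables $x_{ab}=(n\kappa_{ab}^o/\sigma)^2$ have bounded moments of order $q/2>1$. Moreover
\[
E\Big\{2\sum_{a\ne b}(\kappa^o_{ab})^2\Big\}
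=2\tr\{(\PO\Omega')^2\}-2\sum_a\tr[\{\PO\Cov(H_a)\}^2]=\sigma^2\{1+O(1/n)\}.
\]
Truncating the $x_{ab}$ at $L$ changes $n^{-2}\sum_{a\ne b}x_{ab}$ by $O(L^{1-q/2})$ in $L^1$. After truncation its variance is $O(L^2/n)$, because terms with disjoint indices are independent. Letting $n\to\infty$ and then $L\to\infty$ shows that $\hat\sigma/\sigma\toP1$.

For the critical value we use the two-copy argument of \citet{H52}. Pass to a subsequence along which $Q_0/\sigma$ has a limit, with distribution function $\Phi_0$. Let $T^{**}$ be defined like $T^*$, with new signs $\varepsilon_a'$. The vectors $(\varepsilon_aH_a,\varepsilon_a'H_a)$ have block diagonal covariance matrices. Apply Lemma \ref{lind} to them with $u=0$ and $A=\diag(t_1\PO,t_2\PO)/\sigma$. By (\ref{diag}) and the eigenvalue comparison above, replacing $\Omega'$ by $\Omega$ does not affect the limit. Hence $(T^*,T^{**})/\sigma$ converges in law to a pair of independent variables with distribution function $\Phi_0$. The first two moments of $\Pr(T^*/\sigma\le x\mid\text{data})$ therefore tend to $\Phi_0(x)$ and $\Phi_0(x)^2$, so this conditional probability tends to $\Phi_0(x)$ in probability. The quantiles of $\Phi_0$ are unique by Lemma \ref{gauss}. We conclude that
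\[
\hat c_\alpha-c_\alpha=o_P(\sigma),\qquad c_\alpha=O(\sigma).
\]

Finally, along a further subsequence $\theta/\sigma$ is bounded or tends to infinity. In the first case, the power formula follows from (i) and Lemma \ref{gauss}. In the second case, $v^2\le4\lambda_1\theta\le4\sigma\theta$ gives $s=o(\theta)$. By (\ref{To}) and Theorem \ref{oracle}, both $T_1/\theta$ and $Q_\delta/\theta$ then tend to one in probability, so both rejection probabilities tend to one. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{pf3}

In this proof, constants depend on $\tau_0$.

\medskip\noindent\textbf{Part I: The distribution.}
Choose an integer $L$ with $L/(L+1)>\tau_0$. For $a\in(1/(L+1),1)$, let $Y$ have probability function $f(0)=a$ and $f(1)=\cdots=f(L)=(1-a)/L$. Let $U_1,U_2$ be uniform on $[0,1]$, with $Y,U_1,U_2$ independent. Let $\zeta=(\zeta_1,\zeta_2)^T$ be the centered version of $(Y+U_1,Y+U_2)^T$.

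Two copies of $\zeta$ with different values of $Y$ are concordant, and given $Y$ the coordinates are independent. So Kendall's correlation is
\[
r(a)=1-a^2-(1-a)^2/L,
\]
which decreases strictly from $L/(L+1)$ to $0$. The linear term in the Hoeffding decomposition of $\hat r-r(a)$ is the sample mean of
\[
\phi=2\{1-r(a)-f(Y)+f(Y)(2U_1-1)(2U_2-1)\}.
\]
Let $r(a_0)=\tau_0$. At $a=a_0$, let $\Gamma$ be the covariance matrix of $(\phi,\zeta_1,\zeta_2)$, and let $\Sigma_0$ be that of $\zeta$. The matrix $\Sigma_0$ has diagonal entries $\Var(Y)+1/12$ and off-diagonal entries $\Var(Y)>0$. The variable $(2U_1-1)(2U_2-1)$ is uncorrelated with $\zeta$ but not with $\phi$, so $\Gamma$ is nonsingular. Since $f$ is nonincreasing and not constant,
\begin{equation}\label{skew}
\Gamma_{12}=\Gamma_{13}=-2\Cov\{Y,f(Y)\}>0 .
\end{equation}

Put $c_0=\sqrt{\Gamma_{11}/2}$ and $\gamma=c_0\sqrt{(\log p)/n}$. Then $\gamma\to0$ and $n\gamma^2\to\infty$. Choose $a_n\to a_0$ with $r(a_n)=\tau_0+\gamma$. Let $X_1$ consist of $\lfloor p/2\rfloor$ independent copies of $\zeta$ with $a=a_n$, which we call the true pairs. If $p$ is odd, add an independent centered uniform coordinate. All other pairs have Kendall correlation zero, so the margin is $\gamma$ for large $n$. Every $u^TX_1$ is a sum of independent centered variables with bounded kurtosis, which gives (A1) with $q=4$. Also $\PO=\Sigma^{-1}$ and $\sigma=\sqrt{2p}/n$.

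\medskip\noindent\textbf{Part II: The sample mean of a missed pair.}
For one true pair, put $\Xi=(\hat r-r(a_n),\bar\zeta_1,\bar\zeta_2)^T/\gamma$. We claim that $\Xi$ satisfies the large deviation principle with speed $n\gamma^2$ and rate function $\mathcal I(x)=x^T\Gamma^{-1}x/2$. Indeed, by boundedness,
\[
\gamma^{-2}\log E\exp\{\gamma(t_1\phi+t_2\zeta_1+t_3\zeta_2)\}\to t^T\Gamma t/2\qquad(t\in\mathbb R^3).
\]
The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ} gives the claim with $\bar\phi$ in place of $\hat r-r(a_n)$. The remainder $\hat r-r(a_n)-\bar\phi$ is a degenerate $U$-statistic of order two with a bounded kernel. It therefore exceeds $x$ in absolute value with probability at most $Ce^{-cnx}$ \citep[Proposition 2.3]{AG}. At $x=\epsilon\gamma$, the exponent is of larger order than $n\gamma^2$. The claim follows by exponential equivalence \citep[Theorem 4.2.13]{DZ}.

Call a true pair \emph{missed} if $\hat r\le\tau_0$, that is, if $\Xi_1\le-1$. On $\{x_1\le-1\}$, the function $\mathcal I$ has the unique minimizer $x^*=-(1,\Gamma_{12}/\Gamma_{11},\Gamma_{12}/\Gamma_{11})^T$, with value $1/(2\Gamma_{11})$. Its infimum on $\{x_1<-1\}$ is the same. So a true pair is missed with probability $p^{-1/4+o(1)}$. The number $M$ of missed pairs is binomial, and hence
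\begin{equation}\label{M}
EM=p^{3/4+o(1)},\qquad M/EM\toP1 .
\end{equation}

Let $\Psi(A)=\diag(A)^{-1}-A^{-1}$ and $\psi(y)=y^T\Psi(\Sigma_0)y$. Then
\[
\psi(1,1)=\frac2{\Var(Y)+1/12}-\frac2{2\Var(Y)+1/12}>0 .
\]
By (\ref{skew}), $\psi_0=\psi(x_2^*,x_3^*)/2$ is positive. The closed set $\{x_1\le-1,\ \psi(x_2,x_3)\le\psi_0\}$ does not contain $x^*$, so the infimum of $\mathcal I$ on it exceeds $1/(2\Gamma_{11})$. By the large deviation upper bound, Markov's inequality and (\ref{M}), only $o_P(M)$ missed pairs have $\psi(\bar\zeta/\gamma)\le\psi_0$.

\medskip\noindent\textbf{Part III: The accumulated bias.}
By Hoeffding's inequality and a union bound, the following statements hold together with probability tending to one. No pair other than a true pair is selected. Every true pair has $\hat r>0$ and $|\bar\zeta|\le C\gamma$, and its sample covariance matrix $S_\zeta$ equals $\Sigma_0+o(1)$, uniformly over the pairs. We work on this event.

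Let $T_1^F$, $\kappa_{ab}^F$ and $\hat\sigma^F$ be computed under rule (F) with the population weights. Theorem \ref{main} gives $T_1^F=O_P(\sigma)$ and $\hat\sigma^F=O_P(\sigma)$. Deleting at most four bounded observations changes $S_\zeta$ by $O(1/n)$. Write $\zeta^{[s]}$ for the $s$th observation of a missed pair. Uniformly over the missed pairs, the contribution of such a pair to $T_1-T_1^F$ is
\[
\frac1{n(n-1)}\sum_{s\ne t}(\zeta^{[s]})^T\Psi(S_\zeta^{\{s,t\}})\zeta^{[t]}
=\bar\zeta^T\Psi(S_\zeta)\bar\zeta+O(1/n)=\gamma^2\{\psi(\bar\zeta/\gamma)+o(1)\}.
\]
The values $\psi(\bar\zeta/\gamma)$ are bounded, and $\sigma=o_P(M/n)$ by (\ref{M}). Part II therefore gives
\[
T_1\ge\{\psi_0+o_P(1)\}M\gamma^2=\{c_0^2\psi_0+o_P(1)\}\,\frac{M\log p}{n} .
\]
On the other hand, $|\kappa_{ab}-\kappa_{ab}^F|\le CM/n^2$, so $\hat\sigma\le\hat\sigma^F+CM/n=O_P(M/n)$. Thus $T_1/\sigma$ and $T_1/\hat\sigma$ tend to infinity in probability. Given the data, $T^*$ has mean zero and variance $\hat\sigma^2$. Chebyshev's inequality gives $\hat c_\alpha\le\hat\sigma/\sqrt\alpha$, which proves the last assertion. \qed

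\subsection{Proof of Theorem \ref{compare}}\label{pf4}

\noindent\textbf{Part I: Proof of (i).}
The assumptions imply $n\gamma^2/\log p\to\infty$, so Theorem \ref{main} applies to both rules. Mark the quantities of rule (S) with a superscript $S$, and leave those of rule (H) unmarked. From $e^{\beta(\tau_{ij}-\tau_0)}\le\omega_{ij}\le4e^{\beta(\tau_{ij}-\tau_0)}$ we get
\[
\max_e|w_e^S-w_e|\le\epsilon:=4pe^{-\beta\gamma},\qquad p^2\epsilon\to0 .
\]
Write $Q_\delta=\sum_ew_e(\chi_e-t_e)$, where $\chi_e=|\Sigma_e^{-1/2}P_eG|^2\ge0$ and $t_e=\tr(\Sigma_e^{-1}P_e\Omega P_e^T)\le C/n$. Use the same $G$ for $Q_\delta^S$. When $\delta=0$ we have $\|\chi_e-t_e\|_2\le C/n$. Since $\sigma\ge c/n$, it follows that $\|Q_0^S-Q_0\|_2\le Cp^2\epsilon/n=o(\sigma)$. Lemma \ref{gauss} then gives $c_\alpha^S=c_\alpha+o(\sigma)$.

For arbitrary $\delta$, the inequality $w_e^S\ge(1-\epsilon)w_e$ gives $Q_\delta^S\ge(1-\epsilon)Q_\delta-Cp^2\epsilon/n$. By Lemma \ref{gauss} again,
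\[
\Pr(Q_\delta^S>c_\alpha^S)\ge\Pr\{Q_\delta>c_\alpha+o(\sigma)\}=\Pr(Q_\delta>c_\alpha)+o(1).
\]
Theorem \ref{main}(iii) completes the proof.

\medskip\noindent\textbf{Part II: Proof of (ii).}
Let $\hat\gamma=\min_{i<j}|\hat\tau_{ij}-\tau_0|$. By Hoeffding's inequality, $|\hat\gamma-\gamma|\le\max_{i<j}|\hat\tau_{ij}-\tau_{ij}|=o_P(h)$. So the events $\{\hat\gamma>h\upsilon\}$ and $\{\gamma>h\upsilon\}$ differ with probability at most $E\min(1,|\hat\gamma-\gamma|/h)\to0$. The second event is independent of the data. It has positive probability only when $\gamma>h$, and along such a subsequence (A3) holds for (H). Up to $o(1)$, the type I error rate is therefore a mixture of rates that tend to $\alpha$. If $\gamma\ge2h$, the second event has probability one. \qed

\section{Proofs of Theorems 3.1 and 3.2}\label{pf5}

\subsection{Proof of Theorem \ref{two}}

The lemmas of Appendix A were proved for both designs. Define $\mathcal E$, $B^J$ and $d$ as in Appendix \ref{pf1}. The bound on $\Pr(\mathcal E^c)$ follows by applying Hoeffding's inequality in each group, and (\ref{BJ}) and (\ref{Bbound}) are unchanged. On $\mathcal E$, the difference $T_3-T_3^o$ is the average of
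\[
(d+Z_s-Z_k)^TB^{\{s,t,k,l\}}(d+Z_t-Z_l),
\]
where $s\ne t$ range over the first group and $k\ne l$ range over the second. A given observation occurs in a fraction $O(1/n)$ of the summands, and a given pair of observations occurs in a fraction $O(1/n^2)$. After multiplying out, the average therefore has the form (\ref{three}), with the same bounds on the coefficients. This proves Theorem \ref{oracle} for $T_3$.

Next put $R_k=(X_k-\mu_1)/n_1$ in the first group and $R_k=-(X_k-\mu_2)/n_2$ in the second. Then $\sum_k\Cov(R_k)=\Omega$ and $\Cov(R_k)\preceq\Omega/n$. The identity (\ref{To}) holds for $T_3^o$, with $\epsilon_{kl}=1/(n_g-1)$ within group $g$ and $\epsilon_{kl}=0$ across the groups. The vectors $H_a$ are again independent and centered, and $(1-1/n)\Omega\preceq\Omega'\preceq\Omega$. Appendices \ref{pf2} and \ref{pf4} use the design only through these facts, the results of Appendix A, and the bounds $e^{\beta(\tau_{ij}-\tau_0)}\le\omega_{ij}\le4e^{\beta(\tau_{ij}-\tau_0)}$, which also hold for the two-sample weights. They therefore prove Theorems \ref{main} and \ref{compare} for $T_3$. \qed

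\subsection{Proof of Theorem \ref{twoorig}}

Let $d_g=\Sigma^{-1/2}\mu_g$, so that $d_g^T\Lambda d_g\le\bar\theta$. On $\mathcal E$, the difference $T_2-T_2^o$ is a fixed linear combination of three averages of terms
\[
(d_g+Z_s)^TB^{\{s,t\}}(d_{g'}+Z_t),
\]
with $s$ in group $g$, $t$ in group $g'$ and $s\ne t$. Lemmas \ref{assemble} and \ref{block} give $\|B^Jd_g\|_*\le C\eta(n\sigma\bar\theta)^{1/2}$ and $\|d_g^TB^Jd_{g'}\|_2\le C\eta\bar\theta$. Expanding each average as in (\ref{three}) and applying Lemma \ref{leave}, we obtain
\[
\|(T_2-T_2^o)\one_{\mathcal E}\|_2\le C\eta(\sigma+\bar\theta).
\]
If $\eta\bar\theta=o(\sigma)$ and (A2) and (A3) hold, then $T_2-T_2^o=o_P(\sigma)$. Since $T_2^o=T_3^o$ and the critical value is the same, the proof of Theorem \ref{main} for $T_3$ applies to $T_2$. \qed

\end{document}
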